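# The single risk proportional hazards model with an unknown Archimedean copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dependent competing risks when one risk follows a proportional hazards model and the distribution of the other is left open. The copula is Archimedean but need not belong to a parametric family, and no exclusion restriction is imposed. A binary covariate is shown to identify the generator and both marginal distributions if the generator is smoother than a threshold and a certain exponential sum has no positive integer zero. Both conditions are computed from three observable hazard ratios. For smooth models with ordered survival curves, the second condition is necessary, and the threshold is sharp for almost all values of the ratios. The threshold also gives the exponent of the minimax rate. For parametric copulas we give a counterexample to the semiparametric identifiability result of Lo and Wilke (2022), a corrected version, and the exact identified set in the Clayton family.

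**Keywords:** dependent censoring, Archimedean copula, identifiability

## 1 Introduction

In many duration studies the event of interest, with latent time $T$, can be pre-empted by a second event with latent time $C$. The data record the earlier of the two times and its type. Every such data distribution can be reproduced with independent risks (Tsiatis, 1975), so learning about dependence requires restrictions. An analyst is often prepared to model $T$, but seldom has grounds for a model of $C$ or for a particular copula family.

This paper shows that a proportional hazards (PH) model for $T$ and two covariate values can make both of these choices unnecessary. It also determines when they fail to do so. We first place this result among the existing approaches.

One approach takes the copula as known and recovers the marginals (Zheng and Klein, 1995; Rivest and Wells, 2001). A second puts structure on both risks. Heckman and Honoré (1989) and Abbring and van den Berg (2003) combine such structure with continuous covariate variation. Czado and Van Keilegom (2023) use a parametric copula with parametric marginals, and Deresa and Van Keilegom (2024) allow a PH model for $T$. Jimenez and Laverny (2026) identify a nonparametric class of Archimedean generators when both marginals are parametric.

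A third approach excludes covariates from a risk. Hiabu et al. (2025) and Akhmedov (2026) identify a copula parameter in this way, and Shih et al. (2026) identify ratios of covariate effects. The closest result on unknown generators is due to Tedesco (2026). He identifies a strict Archimedean generator and both marginals from one covariate that affects $C$ but is known not to affect $T$.

The single risk approach restricts only the marginal of $T$, and has been developed for parametric copula families. Wang (2023) treats an exponential marginal and Lo and Wilke (2023) treat other parametric marginals. Proposition 2 of Lo and Wilke (2022), henceforth LW, states that the copula parameter, the baseline hazard and the regression coefficients are identified in the semiparametric PH model, even with a binary covariate. A journal version is Lo and Wilke (2024). Our comments concern the assumptions and numbering of the 2022 preprint.

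Our contributions are as follows.

1. We replace the parametric copula family by an unknown smooth generator. The generator, the PH model and the censoring distributions are identified from two covariate values (Proposition 3). The covariate may affect both risks, and the observed survival curves may cross.
2. We prove a converse. For smooth models with ordered survival curves the conditions are necessary, in the sense of Proposition 4 and Corollary 1.
3. We show that Proposition 2 of LW fails as stated, for every coefficient vector and every covariate support. We repair it and describe all exceptions in the Clayton family (Propositions 1 and 2).
4. We find the exponent of the minimax rate for the latent survival function (Proposition 5).

Section 2 sets up the model, Section 3 treats identifiability and Section 4 treats estimation. The proofs are collected in Supplementary Material S.I.

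## 2 The model

### 2.1 Competing risks

Let $X=\min(T,C)$ and $\delta=\mathbb 1\{T<C\}$, and let $Z$ be a covariate vector with values in $\mathcal Z$. Given $Z=z$, the survival functions of $T$, $C$ and $X$ are $S(t|z)$, $R(t|z)$ and $\pi(t|z)$. The sub-density of $X$ on $\{\delta=1\}$ is $f(t|z)$. Follow-up ends at a finite time $\bar t$. We write

$$L_z=-\log S(\cdot|z),\qquad B_z=-\log R(\cdot|z),\qquad P_z=-\log\pi(\cdot|z),$$
$$h_z=\frac{f(\cdot|z)}{\pi(\cdot|z)},\qquad H_z(t)=\int_0^t h_z .$$

Knowing the conditional distribution of the data is equivalent to knowing $(P_z,H_z)$ on $[0,\bar t]$.

For $\sigma\ge1$, the class $C^\sigma$ consists of functions with $\lfloor\sigma\rfloor$ continuous derivatives, the last being locally Hölder of order $\sigma-\lfloor\sigma\rfloor$ if $\sigma$ is not an integer. Smoothness on $[0,\infty)$ includes the endpoint. We write $\lesssim$ for inequality up to a constant factor.

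### 2.2 Copula model

**Assumption 1.** There is an Archimedean generator $\phi$ such that
$$\Pr(T>t,C>c\mid z)=\phi\big(\phi^{-1}[S(t|z)]+\phi^{-1}[R(c|z)]\big),$$
and
$$A(x):=\phi^{-1}(e^{-x})=\int_0^x e^{\gamma(u)}\,du \tag{1}$$
for some $\gamma\in C^1[0,\infty)$ with $\gamma(0)=0$ and $\gamma'\ge-1$.

Thus $\phi^{-1}$ is twice continuously differentiable on $(0,1]$ and has non-zero slope at one. The slope condition is also imposed by LW, and it excludes the Gumbel copula. The equation $\gamma(0)=0$ fixes the irrelevant scale of $\phi^{-1}$, and $\gamma'\ge-1$ expresses convexity. Every such $\gamma$ defines a generator.

Independence corresponds to $\gamma=0$ and the Clayton copula to $\gamma(x)=\theta x$. The Frank and Ali–Mikhail–Haq copulas have real analytic $\gamma$, with $\gamma'(0)=\theta/(1-e^{-\theta})-1$ and $\gamma'(0)=\theta$ respectively.

### 2.3 Marginal survival model

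**Assumption 2.**

(i) $L_z=r_z\Lambda$ with $r_z=\exp(z'\beta)$. The function $\Lambda$ is continuous, vanishes at zero, and has a continuous positive derivative $\lambda$ on $(0,\infty)$. The set $\mathcal Z$ is not contained in an affine hyperplane.

(ii) $R(\cdot|z)$ is continuous, $R(0|z)=1$, and $0<\pi(t|z)<S(t|z)$ for $0<t\le\bar t$.

A *model* is a quadruple $(\gamma,\beta,\Lambda,R)$ satisfying Assumptions 1 and 2. Two models are *equivalent* if they have the same $(P_z,H_z)$ on $[0,\bar t]$ for all $z$. They *coincide* if they have the same $\beta$, the same $\Lambda$ and $R$ on $[0,\bar t]$, and the same $\gamma$ on every interval $[0,P_z(\bar t)]$. Models that coincide have the same joint survival function on $[0,\bar t]^2$. A model is *identified* in a class of functions $\gamma$ if it coincides with every equivalent model whose $\gamma$ is in that class.

**Lemma 1.** (i) In every model, $P_z-H_z$ is nondecreasing and positive on $(0,\bar t]$, $A(P_z)=A(L_z)+A(B_z)$, and
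$$h_z=r_z\lambda\exp\{\gamma(L_z)-\gamma(P_z)\}. \tag{2}$$

(ii) Conversely, let $P_z$ be continuous with $P_z(0)=0$. Let $\gamma,\beta,\Lambda$ be as in Assumptions 1 and 2(i), and define $h_z$ by (2). If $P_z-H_z$ is nondecreasing and positive on $(0,\bar t]$, then some $R$ completes these to a model with observables $(P_z,H_z)$.

Equation (2) is the differential form of the formula of Rivest and Wells (2001). For $\beta=0$ it is the Cox representation of Tedesco (2026).

## 3 Identifiability

All our uniqueness results rest on one comparison of two models. Quantities of the second model carry a tilde, and
$$d=\tilde\gamma-\gamma,\qquad D_z=d(P_z)-d(L_z).$$

**Lemma 2.** Label two covariate values $0$ and $1$. Suppose that $|\tilde P_z-P_z|+|\log(\tilde h_z/h_z)|\le\eta\le1$ on $(0,\bar t]$ for $z=0,1$. Then $|\log(\tilde r_1/\tilde r_0)-\log(r_1/r_0)|\lesssim\eta$. For either choice of $z\in\{0,1\}$,
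$$|\tilde L_z(t)-L_z(t)|\lesssim \eta+\int_0^t|D_z|\,d\Lambda, \tag{3}$$
$$|D_1(t)-D_0(t)|\lesssim\eta+\int_0^t|D_z|\,d\Lambda. \tag{4}$$
The constants depend only on bounds for $|\log r_z|$, for $P_z(\bar t)$, and for the $C^1$ norms of $\gamma$ and $\tilde\gamma$ on $[0,1+\max_{z=0,1}P_z(\bar t)]$.

With $\eta=0$, the first assertion shows that equivalent models have the same $\beta$. This is the first step of the proof in LW. The difficulty lies in separating $\gamma$ from $\Lambda$.

### 3.1 Parametric and analytic copulas

**Example 1.** Take any $\beta$ and $\mathcal Z$, and write $r=r_z$. Consider the following two models.

| Copula | $S(t\mid z)$ | $R(t\mid z)$ |
|---|---|---|
| Clayton, $\theta=1$ | $e^{-rt}$ | $(1+te^{rt})^{-1}$ |
| Clayton, $\theta=0$ (independence) | $(1+t)^{-r}$ | $(1+t)^{r-1}e^{-rt}$ |

All four entries are proper survival functions. In particular, the last has hazard $(1+rt)/(1+t)$. Both models give $\pi(t|z)=e^{-rt}/(1+t)$ and, by (2), $h_z(t)=r/(1+t)$ for all $t>0$.

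Both models satisfy Assumptions 1 and 3 of LW, yet their copula parameters and baseline hazards differ. Hence Proposition 2 of LW needs a further condition. The second step of its proof holds $\Lambda(t_1)$ fixed while $\theta$ varies, although $\Lambda$ may change with $\theta$. The next result supplies a condition, and needs no further regularity of the marginals.

**Proposition 1.** Suppose that two models are equivalent and that $d'(x)\sim ckx^{k-1}$ as $x\downarrow0$, for some $c\ne0$ and some integer $k\ge1$. Then
$$\lim_{t\downarrow0}\frac{P_z(t)^k-L_z(t)^k}{P_{z'}(t)^k-L_{z'}(t)^k}=1\qquad\text{for all }z,z'\in\mathcal Z. \tag{5}$$
This has two consequences.

(i) Let $\theta\mapsto\gamma_\theta'(0)$ be injective, as it is for the Clayton, Frank and Ali–Mikhail–Haq families. A model is identified in the family $\{\gamma_\theta\}$ if, for some $z,z'$, the ratio $\{1-R(t|z)\}/\{1-R(t|z')\}$ does not tend to one as $t\downarrow0$.

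(ii) A model with real analytic $\gamma$ is identified among all real analytic $\gamma$ if (5) fails for every $k$.

For the Clayton family the exceptions can be described completely.

**Proposition 2.** Let $\beta\neq0$. A Clayton model with parameter $\theta$ is equivalent to a Clayton model with parameter $\tilde\theta\ne\theta$ if and only if, for some continuous function $\alpha$,
$$P_z(t)=\alpha(t)+\frac{r_z}{\theta-\tilde\theta}\int_0^t\big\{\theta-\tilde\theta e^{(\tilde\theta-\theta)\alpha}\big\}\,d\Lambda\qquad\text{for all } z \text{ and } t\le\bar t. \tag{6}$$
At most one $\tilde\theta\ne\theta$ has this property. The identified set therefore consists of one or two models.

### 3.2 Unknown copula

We now allow any sufficiently smooth $\gamma$. The following assumption involves observable quantities only.

**Assumption 3.** There are two covariate values, labelled $0$ and $1$, with the following properties.

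(i) The limits
$$p=\lim_{t\downarrow0}\frac{P_0(t)}{P_1(t)},\qquad a_z=\lim_{t\downarrow0}\frac{H_z(t)}{P_1(t)}\quad(z=0,1)$$
exist, with $p<1$ and $a_1<1$.

(ii) If $P_0(t_0)=P_1(t_0)$ for some $t_0\in(0,\bar t)$, then $\{P_0(t)-P_0(t_0)\}/\{P_1(t)-P_1(t_0)\}$ has a limit in $[0,\infty]\setminus\{1\}$ as $t\downarrow t_0$.

Part (i) says that group 1 has the larger initial exit rate and that some of its initial exits are due to censoring. Part (ii) allows the survival curves to cross, provided that they do so at an angle. By (2), $L_z\sim H_z$ at zero. Hence $a_z=\lim L_z/P_1$, $a_0\le p$ and $a_1=a_0r_1/r_0$.

Define
$$\Delta(s)=1-p^s-a_1^s+a_0^s,\qquad \sigma_*=\inf\{s>0:\ p^s+a_0^s+a_1^s<1\}. \tag{7}$$
The role of $\Delta$ can be seen from (4): a perturbation $d(x)=x^s$ contributes $\Delta(s)P_1^s$ to the left side, to leading order. We call an integer $k\geq1$ *resonant* if $\Delta(k)=0$. We call $(p,a_0,a_1)$ *generic* if the three numbers are positive and their logarithms are linearly independent over $\mathbb Q$. Almost every triple is generic and has no resonant integer.

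**Lemma 3.** (i) $\Delta$ has at most one positive real zero, and no complex zero with real part above $\sigma_*$.

(ii) If $1-a_1>p-a_0$, no integer is resonant.

(iii) If $(p,a_0,a_1)$ is generic, $\Delta$ has zeros with real parts arbitrarily close to $\sigma_*$.

The condition in (ii) says that group 1 also has the larger initial censoring rate. Our main result follows.

**Proposition 3.** Let a model satisfy Assumption 3, and let $\gamma\in C^\sigma$, where $1\le\sigma\le\infty$ and $\sigma>\sigma_*$.

(i) If no integer is resonant, the model is identified in $C^\sigma$.

(ii) If $k$ is resonant, an equivalent model with $\tilde\gamma\in C^\sigma$ coincides with the given one if and only if $\tilde\gamma^{(k)}(0)=\gamma^{(k)}(0)$. This equality is automatic if (5) fails for this $k$ at some other pair of covariate values.

In particular, the identified set in $C^\sigma$ is indexed by at most one real number. If the assumptions of (i) hold for every $\bar t$ and $\pi(t|z)\to0$, the entire copula and both marginals are identified.

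When $\beta=0$, the terms $d(L_0)$ and $d(L_1)$ in (4) cancel. This is the case of Tedesco (2026, Theorem 2), who needs no higher smoothness and whose iteration towards the origin we build on. When $\beta\ne0$, the generator is also evaluated along two unobserved curves. These extra terms cause both the threshold and the resonance.

### 3.3 Necessity of the conditions

**Assumption 4.** $\mathcal Z=\{0,1\}$, $\gamma\in C^\infty$ and $\gamma'>-1$. The functions $\lambda$, $B_0'$ and $B_1'$ are positive and $C^\infty$ on $[0,\bar t]$. Moreover, $P_0'(0)<P_1'(0)$ and $P_0<P_1$ on $(0,\bar t]$.

This implies Assumption 3, with $0<a_0<p<1$ and $0<a_1<1$.

**Proposition 4.** Let a model satisfy Assumption 4.

(i) If $k$ is resonant, then for every sufficiently small $\varepsilon\neq0$ there is an equivalent model with $\tilde\gamma\in C^\infty$ and $\tilde\gamma^{(k)}(0)=\gamma^{(k)}(0)+k!\,\varepsilon$.

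(ii) If $\sigma\ge1$ and $\Delta$ has a zero with real part above $\max(\sigma,\sigma_*-1)$, there is a continuum of equivalent models with $\tilde\gamma\in C^\sigma$.

In both cases $\tilde\Lambda\ne\Lambda$ on $[0,\bar t]$.

Combining Propositions 3 and 4 with Lemma 3(iii) gives an exact criterion.

**Corollary 1.** Let a model satisfy Assumption 4.

(i) It is identified in $C^\infty$ if and only if no integer is resonant.

(ii) If $(p,a_0,a_1)$ is generic, $\sigma\ge1$ and $\sigma\ne\sigma_*$, it is identified in $C^\sigma$ if and only if $\sigma>\sigma_*$ and no integer is resonant.

**Example 2.** Let $T$ and $C$ be independent and exponential, with rates $(2,3)$ in group 0 and $(3,4)$ in group 1. Then $(p,a_0,a_1)=(5,2,3)/7$ is generic, and no integer is resonant. The threshold solves $5^s+2^s+3^s=7^s$, so $\sigma_*\approx1.56$. This model is identified in $C^2$ but not in $C^{3/2}$.

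If instead the two censoring rates are equal, then $k=1$ is resonant. The equivalent smooth models are then indexed by $\tilde\gamma'(0)$.

## 4 Estimation

### 4.1 Minimum distance estimator

We observe $n$ independent copies of $(X,\delta,Z)$, with follow-up ending at $\bar t$. The covariate $Z$ is binary, and both values have fixed positive probabilities. Fix a reference model that satisfies Assumption 4 and has no resonant integer, and fix a finite $\sigma\ge1$ with $\sigma>\sigma_*$.

Let $\bar K>P_1(\bar t)+1$ be a constant that also exceeds the $C^\sigma[0,\bar K]$ norm of the reference $\gamma$, which we assume to be possible. Let $\mathcal M$ be the class of models with $\|\gamma\|_{C^\sigma[0,\bar K]}\le\bar K$ whose four sub-densities (two risks, two groups) are continuous on $[0,\bar t]$. A *neighbourhood* $\mathcal N\subset\mathcal M$ consists of the models whose $\gamma$ and sub-densities lie within a given distance of the reference ones, in $C^\sigma[0,\bar K]$ and $C^\sigma[0,\bar t]$ respectively. The bound on the norm may be replaced by any other fixed bound that exceeds the norm of the reference $\gamma$, so its value is no restriction.

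The estimator has two steps. The first estimates the four sub-densities by boundary corrected kernel or wavelet estimators. Uniformly over bounded subsets of $C^\sigma$, their supremum error is $O_P(\eta_n)$, where $\eta_n=(\log n/n)^{\sigma/(2\sigma+1)}$ (see Giné and Nickl, 2016, Chapter 5).

The second step selects a model $(\hat\gamma,\hat\beta,\hat\Lambda,\hat R)\in\mathcal M$ whose sub-densities minimise the supremum distance to these estimates, up to $1/n$. Selecting from a countable dense subset ensures measurability.

### 4.2 Large sample properties

**Proposition 5.** Let $\varrho=(\sigma-\sigma_*)/(2\sigma+1)$, computed at the reference model, and let $\iota>0$.

(i) Uniformly over a sufficiently small neighbourhood, $\hat\beta-\beta=O_P(\eta_n)$ and
$$\sup_{[0,P_1(\bar t)]}|\hat\gamma-\gamma|+\sup_{[0,\bar t]}|\hat\Lambda-\Lambda|+\max_z\sup_{[0,\bar t]}|\hat R(\cdot|z)-R(\cdot|z)|=O_P(n^{-\varrho+\iota}).$$

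(ii) Suppose that the reference triple is generic and $\sigma_*>1$. Then there is $t_1\in(0,\bar t]$ such that, for every neighbourhood $\mathcal N$ and every sequence of estimators $\check\Lambda$,
$$\liminf_{n\to\infty}\ \sup_{\mathcal N}\ \Pr\big(|\check\Lambda(t_1)-\Lambda(t_1)|>n^{-\varrho-\iota}\big)\ge\tfrac12 .$$

Under the conditions of (ii), $\varrho$ is therefore the exponent of the local minimax rate. It falls to zero at the identification threshold and approaches $1/2$ as $\sigma\to\infty$.

## 5 Summary and Conclusion

A PH model for one risk and a binary covariate can identify the joint distribution of two dependent risks, with no parametric form for the Archimedean copula or for either baseline distribution. Three initial hazard ratios determine how much smoothness suffices and whether one scalar remains unidentified. Exceptions exist even within the Clayton family, where they are explicit.

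Some cases remain open. We do not settle $\sigma=\sigma_*$, and for non-generic triples we do not claim that $\sigma_*$ is the smallest possible threshold. The necessity results concern finite follow-up and ordered survival curves. The estimator serves to establish the rate, and its computation is not studied here.

## Supplementary Material

### S.I: Proofs

The letters $K,K',K_j$ denote constants that may change between occurrences.

**Proof of Lemma 1.** Evaluating the copula at $c=t$ gives $A(P_z)=A(L_z)+A(B_z)$. Where the copula is positive, its first partial derivative is continuous. It equals $(\phi^{-1})'(S)/(\phi^{-1})'(\pi)$ at $(S,R)$, and $f$ is this quantity times $-S'$. Since $(\phi^{-1})'(e^{-x})=-e^{x+\gamma(x)}$, equation (2) follows. Integrating (2) gives
$$A(P_z(t))-A(L_z(t))=\int_0^t e^{\gamma(P_z)}\,d(P_z-H_z). \tag{S1}$$
In a model the left side is $A(B_z)$, which is nondecreasing and positive for $t>0$. This proves (i).

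Under the hypotheses of (ii), (S1) again holds. Its right side is continuous, nondecreasing, positive for $t>0$, and at most $A(P_z)$. Define $B_z$ by setting $A(B_z)$ equal to it, and continue $R=e^{-B_z}$ beyond $\bar t$ as any continuous survival function. The resulting model has the given $P_z$ and, by (i), the given $h_z$. ∎

**Proof of Lemma 2.** Put $e_z=\log(\tilde h_z/h_z)+\tilde\gamma(\tilde P_z)-\tilde\gamma(P_z)$, so that $|e_z|\lesssim\eta$. Dividing the two versions of (2) gives
$$\log(\tilde L_z'/L_z')=D_z+e_z-\{\tilde\gamma(\tilde L_z)-\tilde\gamma(L_z)\}. \tag{S2}$$
The left side for $z=1$ minus the left side for $z=0$ is the constant $\vartheta=\log(\tilde r_1/\tilde r_0)-\log(r_1/r_0)$. Letting $t\downarrow0$ shows that $|\vartheta|\lesssim\eta$.

Equation (S2) can be written as $d\tilde A(\tilde L_z)=\exp(D_z+e_z)\,d\tilde A(L_z)$. On the relevant range, $\tilde A'$ is bounded above and away from zero, and $D_z$ is bounded. Integration therefore gives (3).

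Finally, $\tilde L_1/L_1=e^\vartheta\tilde L_0/L_0$. Hence the right side of (3), for either $z$, bounds both $|\tilde L_0-L_0|$ and $|\tilde L_1-L_1|$ up to a constant. Subtracting the two equations (S2) gives (4). ∎

**Proof of Proposition 1.** As $t\downarrow0$,
$$D_z=\int_{L_z}^{P_z}d'(x)\,dx\sim c\,(P_z^k-L_z^k).$$
Since $A'(0)=1$, the identity $A(P_z)-A(L_z)=A(B_z)$ gives $P_z-L_z\sim B_z$. Near zero, $|D_z|$ is therefore bounded above and below by constant multiples of the positive nondecreasing function $B_zP_z^{k-1}$. It follows that $\int_0^t|D_z|\,d\Lambda\lesssim\Lambda(t)|D_z(t)|$. By (4) with $\eta=0$, we obtain $D_{z'}/D_z\to1$, which is (5).

In (i), two different parameters give $k=1$. Then (5) says that $B_z/B_{z'}\to1$, and $B_z\sim1-R(\cdot|z)$. In (ii), a non-zero analytic $d$ vanishes at zero to some finite order $k$. In both cases we conclude that $d=0$. Then (3) gives $\tilde L_z=L_z$, and $A(B_z)=A(P_z)-A(L_z)$ gives $\tilde B_z=B_z$. ∎

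**Proof of Proposition 2.** Equivalent models have the same $\beta$. Equating the two versions of (2) gives
$$(\theta-\tilde\theta)P_z=\log(\lambda/\tilde\lambda)+r_z(\theta\Lambda-\tilde\theta\tilde\Lambda).$$
This is (6) with $\tilde\lambda=\lambda e^{(\tilde\theta-\theta)\alpha}$. The same identity shows that $\alpha$ is continuous on $[0,\bar t]$ with $\alpha(0)=0$. Conversely, given (6), define $\tilde\lambda$ by this formula and apply Lemma 1(ii).

Write (6) as $P_z=\alpha+r_z\mu$. Since $r_z$ takes at least two values, $\alpha$ and $\mu$ do not depend on $\tilde\theta$. Moreover, $\mu'(t)/\lambda(t)$ is the slope of the chord of
$$x\mapsto xe^{(x-\theta)\alpha(t)}$$
between $\theta$ and $\tilde\theta$.

If $\alpha\equiv0$, then $P_z=L_z$, contrary to Assumption 2(ii). So $\alpha$ takes arbitrarily small non-zero values. The second derivative of the displayed function is $\alpha(2+x\alpha)e^{(x-\theta)\alpha}$. For small non-zero $\alpha$, it has constant sign on any given bounded interval. The chord slope is then strictly monotone in $\tilde\theta$, so two different values of $\tilde\theta$ cannot both satisfy (6). ∎

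**Proof of Lemma 3.** (i) If $a_0\ge a_1$ or $a_0=p$, then $\Delta>0$ on $(0,\infty)$. Otherwise $0<a_0<\min(p,a_1)$, and the coefficients of $\Delta$, ordered by their bases, change sign twice. By Descartes' rule, an exponential sum has no more real zeros than it has such sign changes (Pólya and Szegő, 1976, Part V). One zero is $s=0$, so at most one is positive. The second assertion follows from the triangle inequality.

(ii) The interval $[a_1,1]$ is longer than $[a_0,p]$ and ends further to the right. Integrating the nondecreasing function $kx^{k-1}$ over both gives $\Delta(k)>0$.

(iii) We use a classical argument for exponential sums (see Avellar and Hale, 1980). By Kronecker's theorem there are real $y_n$ with $p^{iy_n}\to1$, $a_1^{iy_n}\to1$ and $a_0^{iy_n}\to-1$. Thus $\Delta(s+iy_n)\to1-p^s-a_1^s-a_0^s$ locally uniformly. The limit is non-constant and vanishes at $\sigma_*$, so Hurwitz's theorem applies. ∎

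The function $P_1$ is continuous and strictly increasing. Inequalities (3) and (4) are invariant under a change of time, so we may use the time scale in which $P_1(t)=t$. We call it the *standard scale*.

The next lemma bounds the growth of $d$ away from the origin. That sufficient smoothness at a fixed point forces uniqueness is a familiar principle for iterative functional equations (Kuczma et al., 1990).

**Lemma 4.** Assume the hypotheses of Lemma 2 and Assumption 3(i). Let $N>\sigma_*$, and suppose that $P_0(t)<t$ on $(0,b]$ in the standard scale. Then $M(t)=\sup_{[0,t]}|d|$ satisfies
$$M(b)\lesssim\zeta^{-N}\{M(\zeta)+\eta\}$$
for all small $\zeta>0$, with a constant that does not depend on $\zeta$ or $\eta$.

*Proof.* We have $L_0\le P_0$ and $\Lambda(t)\lesssim t$. Hence (4) with $z=0$ gives
$$M(t)\le(1+Kt)M(P_0(t))+M(L_0(t))+M(L_1(t))+K\eta. \tag{S3}$$
Here we first bound $|d(t)|$ and then use that the right side is nondecreasing.

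Choose $q_1>p$, $q_2>a_0$, $q_3>a_1$ and $t_0\in(0,b]$ such that
$$\kappa=(1+Kt_0)q_1^N+q_2^N+q_3^N<1$$
and such that $P_0\le q_1t$, $L_0\le q_2t$ and $L_1\le q_3t$ on $[0,t_0]$. For $\zeta<t_0$, let $W=\sup_{\zeta\le t\le t_0}M(t)(\zeta/t)^N$. Then $M(u)\le M(\zeta)+W(u/\zeta)^N$ for all $u\le t_0$. Inserting this into (S3) gives
$$W\le\kappa W+K'\{M(\zeta)+\eta\}.$$
This proves the bound for $M(t_0)$.

On $[t_0,b]$, compactness gives $q<1$ with $P_0,L_0,L_1\le qt$. There (S3) yields $M(t)\lesssim M(qt)+\eta$. Finitely many applications of this inequality complete the proof. ∎

**Proof of Proposition 3.** Consider an equivalent model with $\tilde\gamma\in C^\sigma$, so that $\eta=0$ and $\tilde\beta=\beta$. We may take $\sigma$ finite. By Lemma 3(i), a resonant integer is unique and smaller than $\sigma$.

*Step 1: the Taylor polynomial.* Suppose that $d^{(j)}(0)\ne0$ for some $j\le\sigma$, and take the smallest such $j$. Proposition 1 shows that (5) holds with exponent $j$. For the pair $(0,1)$ this reads $p^j-a_0^j=1-a_1^j$, so $j$ is resonant. This is impossible in case (i). In case (ii) it is impossible if $d^{(k)}(0)=0$, or if (5) fails at some pair. In all these cases $d(x)=O(x^\sigma)$, and it remains to show that the models then coincide.

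*Step 2: a neighbourhood of zero.* Since $p<1$, Lemma 4 applies for some $b>0$. Choose $\sigma_*<N<\sigma$. Then $M(b)\lesssim\zeta^{\sigma-N}\to0$ as $\zeta\downarrow0$, so $d=0$ on $[0,b]$.

*Step 3: continuation.* Let $\bar P=\max(P_0,P_1)$. Let $t^*>0$ be the largest $t\le\bar t$ such that $d=0$ on $[0,\bar P(t)]$. Suppose that $t^*<\bar t$, and put $x^*=\bar P(t^*)$.

For $z=0,1$ we have $D_z=0$ on $[0,t^*]$. Since $L_z(t^*)<x^*$, we also have $D_z=d(P_z)$ just to the right of $t^*$. We can write $\{i,j\}=\{0,1\}$ so that $P_j(t^*)=x^*$ and, for some $q\in(0,1)$,
$$P_i(t)-x^*\le q\{P_j(t)-x^*\}$$
just to the right of $t^*$. If the curves meet at $t^*$, this follows from Assumption 3(ii). Otherwise it follows from continuity.

Put $y=P_j(t)-x^*$ and $m(y)=\sup_{[0,x^*+y]}|d|$. The identity $A(P_j)=A(L_j)+A(B_j)$ gives $\Lambda(t)-\Lambda(t^*)\lesssim y$. Hence (4) with $z=i$ yields $m(y)\le(1+Ky)m(qy)$ for small $y$. Iterating,
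$$m(y)\le e^{Ky/(1-q)}m(q^ny)\longrightarrow m(0)=0\qquad(n\to\infty).$$
This contradicts the definition of $t^*$. So $d=0$ on $[0,\bar P(\bar t)]$.

*Step 4: the remaining components.* Now $D_0\equiv0$, and (3) gives $\tilde\Lambda=\Lambda$. For any $z\in\mathcal Z$, (4) applied to the pair $(0,z)$ gives $d(P_z)=d(L_z)$.

Suppose that $d$ vanishes on $[0,P_z(t)]$ for some $t\in(0,\bar t)$. Since $L_z(t)<P_z(t)$, the last identity shows that $d$ vanishes on a longer interval. Hence $d=0$ on $[0,P_z(\bar t)]$. Finally, $A(B_z)=A(P_z)-A(L_z)$ gives $\tilde R=R$ on $[0,\bar t]$. ∎

**Construction of equivalent models.** Let Assumption 4 hold. The passage to the standard scale is then a smooth diffeomorphism, and follow-up becomes $[0,b]$ with $b=P_1(\bar t)$.

Keep $\beta$ and $P_z$ fixed, and replace $(\gamma,\Lambda)$ by $(\gamma+d,\Lambda+v)$. The hazard $\tilde h_z$ defined by (2) satisfies
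$$\log(\tilde h_z/h_z)=\log(1+v'/\lambda)-\Phi_z, \tag{S4}$$
where
$$\Phi_z=d(P_z)-d(L_z+r_zv)-\gamma(L_z+r_zv)+\gamma(L_z).$$
We therefore need to solve
$$E:=\Phi_1-\Phi_0=0,\qquad F:=v'-\lambda(e^{\Phi_0}-1)=0. \tag{S5}$$

Fix $\nu\in\{0,1\}$. For a family of functions $u\in C^\infty(0,b]$ indexed by small $\varepsilon$, write $u\in\mathcal O(a)$ if
$$|u^{(j)}(t)|\le K_j|\varepsilon|\,t^{a-\nu j}\qquad\text{for all } j\ge0,$$
with $K_j$ independent of $t$ and $\varepsilon$. The next lemma turns an approximate solution into an exact one. A superscript $\circ$ indicates evaluation at $(d^\circ,v^\circ)$.

**Lemma 5.** Let $N\ge1$ and $N>\sigma_*$. Suppose that $d^\circ$, $v^\circ$ and $(v^\circ)'$ tend to zero at the origin, that $(d^\circ)',(v^\circ)''\in\mathcal O(0)$, and that $E^\circ,F^\circ\in\mathcal O(N)$. Then for small $\varepsilon$, (S5) has a solution with $v(0)=0$ and $d-d^\circ,\ (v-v^\circ)'\in\mathcal O(N)$.

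*Proof.* Write $d=d^\circ+w$ and $v=v^\circ+y$, where $y(t)=\int_0^t\xi$. Put $g=\gamma+d^\circ$ and $q_2=P_0$. For $z=0,1$, put $\ell_z=L_z+r_zv^\circ$, $q_z=\ell_z+r_zy$ and
$$G_z=g(q_z)-g(\ell_z)=r_zy\int_0^1g'(\ell_z+ur_zy)\,du .$$
Then $\Phi_z=\Phi_z^\circ+w(P_z)-w(q_z)-G_z$. Consequently (S5) says that $(w,\xi)$ is a fixed point of the map $(w,\xi)\mapsto(U,V)$, where
$$U=w(q_2)+w(q_1)-w(q_0)+G_1-G_0-E^\circ,$$
$$V=\lambda e^{\Phi_0^\circ}\big[\exp\{w(q_2)-w(q_0)-G_0\}-1\big]-F^\circ .$$

*Weights.* Call $(w,\xi)$ admissible if $|w|\le1$ and $|(v^\circ)'|+|\xi|\le c_0t$. Fix $c_0$ so small that, for some $c>0$, all $q_i$ and $\ell_z$ lie in $[ct,(1-c)t]$ for admissible pairs. Uniformly over such pairs, $(q_0',q_1',q_2')=(a_0,a_1,p)+O(t)$.

Fix $\kappa$ with $p^N+a_0^N+a_1^N<\kappa<1$, and let $m_j(t)=t^{N-\nu j}e^{\omega_jt}$. For every sufficiently large $\omega_j$,
$$\sum_{i=0}^2|q_i'(t)|^j\,m_j(q_i(t))\le\kappa\,m_j(t)\qquad(0<t\le b). \tag{S6}$$
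Indeed, $\sum_i|q_i'|^j(q_i/t)^{N-\nu j}$ is bounded, and as $t\downarrow0$ it converges uniformly to a limit smaller than $\kappa$. The exponential factors contribute at most $e^{-c\omega_jt}$, which handles the remaining values of $t$.

We now choose constants such that the set
$$\mathcal C=\big\{(w,\xi):\ |w^{(j)}|\le|\varepsilon|M_jm_j,\ \ |\xi^{(j)}|\le|\varepsilon|M_j'm_j\ \text{ for all }j\ge0\big\}$$
is mapped into itself.

*Order zero.* On $\mathcal C$ we have $|y|\le|\varepsilon|M_0'm_0/\omega_0$. For admissible pairs, (S6) gives
$$|U|\le|\varepsilon|\,(\kappa M_0+KM_0'/\omega_0+K)\,m_0,\qquad |V|\le|\varepsilon|\,K(M_0+M_0'/\omega_0+1)\,m_0,$$
where $K$ does not depend on $M_0$, $M_0'$ or $\omega_0$. Take $M_0=2K/(1-\kappa)$, $M_0'=K(M_0+2)$ and $\omega_0\ge M_0'$. Then the required bounds hold for $j=0$. Since $N\geq1$, every member of $\mathcal C$ is admissible once $\varepsilon$ is small. No further restriction on $\varepsilon$ is needed below.

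*Order $j\ge1$.* Suppose that the constants of lower order have been chosen. For $1\le l\le j$, the derivative $y^{(l)}=\xi^{(l-1)}$ is of lower order. The $l$-th derivatives of $q_i$ and $\ell_z$ are therefore $O(t^{-\nu(l-1)})$, with constants already fixed. The same bound holds for $g^{(l)}$ for every $l\geq 1$. The chain and product rules now give
$$|U^{(j)}|\le\sum_{i=0}^2|q_i'|^j\,|w^{(j)}(q_i)|+K_j|\varepsilon|\,t^{N-\nu j},$$
where $K_j$ depends only on the constants of lower order. Choose $\omega_j$ as in (S6) and put $M_j=K_j/(1-\kappa)$. Then $|U^{(j)}|\le|\varepsilon|M_jm_j$.

The same rules give $|V^{(j)}|\le K_j'|\varepsilon|t^{N-\nu j}$. The constant $K_j'$ depends in addition on $M_j$ and $\omega_j$. It does not depend on $M_j'$, because $\xi^{(j)}$ does not occur in $V^{(j)}$. Put $M_j'=K_j'$.

*Fixed point.* Give $C^\infty(0,b]^2$ the topology of locally uniform convergence of all derivatives. The set $\mathcal C$ is non-empty and convex, and it is compact by the Arzelà–Ascoli theorem. The map is continuous on $\mathcal C$, since $y$ depends continuously on $\xi$ by dominated convergence and $q_i(t)\in[ct,t]$. The Schauder–Tychonoff theorem gives a fixed point. ∎

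**Proof of Proposition 4.** (i) Take $\nu=0$. We first solve (S5) in formal power series
$$d=\sum_{j\ge k}c_jt^j,\qquad v=\sum_{j\ge k}b_jt^{j+1}.$$
The coefficients of $t^j$ in $E$ and $F$ vanish for $j<k$. For $j\geq k$ they are, respectively,
$$\Delta(j)c_j+\cdots\qquad\text{and}\qquad(j+1)b_j-\lambda(0)(p^j-a_0^j)c_j+\cdots .$$
The dots denote polynomials without constant term in the $c_l$ and $b_l$ with $l<j$.

Since $\Delta(k)=0$, we may set $c_k=\varepsilon$. By Lemma 3(i), $\Delta(j)\ne0$ for $j>k$. All other coefficients are thus determined recursively, as polynomials in $\varepsilon$ that vanish at $\varepsilon=0$.

Borel's lemma with a parameter gives functions $d^\circ$ and $v^\circ$ with these Taylor series in $t$, each equal to $\varepsilon$ times a smooth function of $(t,\varepsilon)$. The residuals $E^\circ$ and $F^\circ$ are smooth in $(t,\varepsilon)$, vanish at $\varepsilon=0$, and vanish to infinite order at $t=0$. They belong to $\mathcal O(N)$ for every $N$.

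Apply Lemma 5 with $N>\max(\sigma_*,1)$. All derivatives of the corrections tend to zero at the origin. Hence $d,v\in C^\infty[0,b]$ have the prescribed Taylor series. In particular, $d^{(k)}(0)=k!\,\varepsilon$, and $v\not\equiv0$ because $b_k=\varepsilon\lambda(0)(p^k-a_0^k)/(k+1)\ne0$.

(ii) Take $\nu=1$. Let $s$ be the zero in question, with real part $\rho>1$, and put
$$d^\circ=\varepsilon\operatorname{Re}t^s,\qquad v^\circ=\varepsilon\lambda(0)\operatorname{Re}\Big\{\frac{p^s-a_0^s}{s+1}\,t^{s+1}\Big\}.$$
Each of $P_0/(pt)$ and $(L_z+r_zv^\circ)/(a_zt)$ has the form $1+u$ with $|u^{(j)}|\lesssim t^{1-j}$ for all $j$. Also $\gamma(L_z+r_zv^\circ)-\gamma(L_z)\in\mathcal O(\rho+1)$. Hence, modulo $\mathcal O(\rho+1)$,
$$\Phi_1^\circ\equiv\varepsilon\operatorname{Re}\{(1-a_1^s)t^s\},\qquad \Phi_0^\circ\equiv\varepsilon\operatorname{Re}\{(p^s-a_0^s)t^s\}.$$
Since $\Delta(s)=0$ and $2\rho\ge\rho+1$, we obtain $E^\circ,F^\circ\in\mathcal O(\rho+1)$. Lemma 5 with $N=\rho+1>\sigma_*$ gives a solution of (S5) with
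$$d,\ v'\in\mathcal O(\rho),\qquad v=v^\circ+O(|\varepsilon|t^{\rho+2}). \tag{S7}$$

Since $|p^s|>|a_0^s|$, the expression in braces in $v^\circ$ is non-zero. It is real for arbitrarily small values of $t$. We can therefore fix $t_1>0$, independent of $\varepsilon$, with
$$|v(t_1)|\gtrsim|\varepsilon|. \tag{S8}$$
Different values of $\varepsilon$ give different leading terms and hence different solutions.

We use the elementary fact that bounds $|u^{(j)}|\le Kt^{\sigma-j}$ for $j\le\lfloor\sigma\rfloor+1$ imply a bound of order $K$ on the $C^\sigma$ norm. For the Hölder condition at $t<t'$, use the next derivative if $t'\le2t$, and the size bound otherwise. Since $\rho>\sigma$, it follows that $d\in C^\sigma[0,b]$, with norm $O(\varepsilon)$.

*Completion of both cases.* There is a linear extension operator across $b$ that is continuous in the $C^\infty$ topology (Seeley, 1964). Using it and a cut-off, extend $d$ to $[0,\infty)$ with support in $[0,b+1]$ and norm $O(\varepsilon)$. Since $\gamma'>-1$, we have $(\gamma+d)'>-1$ for small $\varepsilon$. Moreover, $\lambda+v'=\lambda e^{\Phi_0}>0$, and $\Lambda+v$ can be continued beyond $b$. By (S4) and (S5), $\tilde h_z=h_z$. Lemma 1(ii) supplies $\tilde R$. ∎

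**Proof of Proposition 5.** (i) Choose $N\in(\sigma_*,\sigma)$ with $N<\sigma_*+\iota$. On a sufficiently small neighbourhood, the observable hazards are uniformly Lipschitz and bounded away from zero. By (2) and (S1), the following hold uniformly there, in the standard scale:

- $(P_0,L_0,L_1)=(p,a_0,a_1)t+O(t^2)$, with $(p,a_0,a_1)$ close to its reference value;
- $P_0,L_0,L_1\le qt$ for a fixed $q<1$;
- $|\Delta(j)|$ is bounded away from zero for the integers $1\le j\le\sigma$.

Hence the constants in Lemmas 2 and 4 are uniform.

The sub-densities of the fitted model and the true model differ by $O_P(\eta_n)$. Lemma 2 therefore applies, with the fitted model as the second model and with some positive $\eta=O_P(\eta_n)$. This proves the claim about $\hat\beta$.

Put $\zeta=\eta^{1/\sigma}$. Write $d(x)=\sum_{1\le j\le\sigma}c_jx^j+O(x^\sigma)$, and let $\mu=\sum_j|c_j|\zeta^j$. For $t\le\zeta$,
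$$D_1(t)-D_0(t)=\sum_jc_j\Delta(j)t^j+O(\zeta\mu+\eta).$$
By (4), the left side is also $O(\zeta\mu+\eta)$. All norms on the polynomials of degree at most $\lfloor\sigma\rfloor$ are equivalent. Rescaling $[0,\zeta]$ to $[0,1]$ thus gives $\mu\lesssim\zeta\mu+\eta$. For small $\eta$ we obtain $\mu\lesssim\eta$, and hence $M(\zeta)\lesssim\eta$. Lemma 4 yields
$$\sup_{[0,P_1(\bar t)]}|d|\lesssim\eta^{1-N/\sigma}=O_P\big\{(\log n/n)^{(\sigma-N)/(2\sigma+1)}\big\}.$$
The same bound follows for $\Lambda=L_0$ from (3), and then for $R$ from $A(B_z)=A(P_z)-A(L_z)$.

(ii) By Lemma 3, $\Delta$ has a zero whose real part satisfies $\max(1,\sigma_*-1,\sigma_*-\iota)<\rho\le\sigma_*$. Put
$$\zeta=n^{-1/(2\sigma+1)},\qquad\varepsilon=\zeta^{\sigma-\rho}/\log n,$$
and take the solution $(d,v)$ from (S7), in the standard scale of the reference model.

Let $\chi$ be smooth, equal to zero on $[0,1]$ and equal to one on $[2,\infty)$. Define $d_\zeta=\chi(t/\zeta)d$ and $v_\zeta=\chi(t/\zeta)v$. For every $j$,
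$$|d_\zeta^{(j)}|+|v_\zeta^{(j+1)}|\lesssim\varepsilon t^{\rho-j}\,\mathbb 1\{t\ge\zeta\}\le t^{\sigma-j}/\log n .$$
Keep $\beta$ and $P_z$, and define $\tilde h_z$ by (S4) with $(d_\zeta,v_\zeta)$. By the chain rule, $u_z=\log(\tilde h_z/h_z)$ satisfies $|u_z^{(j)}|\lesssim t^{\sigma-j}/\log n$.

The function $u_z$ vanishes for $t\le\zeta$. It also vanishes for $t\ge K\zeta$, because all arguments in (S4) then exceed $2\zeta$ and $(d,v)$ solves (S5). Thus $d_\zeta$ and $u_z$ tend to zero in $C^\sigma$. Extend $d_\zeta$ beyond $b$ as before. Since $P_z'-h_z$ is bounded away from zero, Lemma 1(ii) gives a model that belongs to $\mathcal N$ for large $n$.

Its sub-densities differ from the reference ones by $O(\zeta^\sigma/\log n)$ on an interval of length $O(\zeta)$, and they agree elsewhere. The chi-squared divergence for one observation is therefore $O(\zeta^{2\sigma+1}/\log^2n)=o(1/n)$. Hence the total variation distance between the distributions of the two samples tends to zero.

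By (S8), the two baselines differ at $t_1$ by at least a constant times $\varepsilon$. This exceeds $2n^{-\varrho-\iota}$ for large $n$. Any estimator that is within $n^{-\varrho-\iota}$ of the truth thus selects the correct model. The two error probabilities of such a test sum to at least one minus the total variation distance, which proves the claim. This is Le Cam's two-point argument (Tsybakov, 2009, Chapter 2). ∎
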